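\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,bm}
\usepackage[margin=1.25in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Elin}{\mathsf{E}_{\rm lin}}
\def\qed{\hfill\rule{.1in}{.1in}}

\begin{document}

\title{Linear Updates Are Minimax Optimal for High-Dimensional Distributed Least Squares under Subquadratic Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network of agents seeks the least squares solution of linear equations in $n$ unknowns, and each agent knows only its own equations. We compare linear updates that have fixed coefficients with arbitrary randomized protocols, in which computation and memory are unlimited and messages are arbitrary bit strings. Fix the number of steps, any sequence of directed graphs, bounds on the local Hessians, and a positive lower bound on their sum. We prove that if the message length grows faster than $n$ and slower than $n^2$, then the best worst-case error of protocols converges, as $n\to\infty$, to that of linear updates. This remains true when the agents receive $o(n)$ bits of advice about the entire problem. The proof turns every instance that is hard for linear updates into a random instance that is almost equally hard for all protocols. The dimension it requires is at least exponential in the number of steps. As an example, we find the exact convergence factor on a directed ring in this high-dimensional limit.
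\end{abstract}

\section{Introduction}

Many distributed algorithms have been developed for linear equations whose rows are divided among the agents of a network \cite{MLM,WZMC,Yang,NOS}. Most share one pattern. An agent keeps a few vectors in $\R^n$, combines them linearly with those of its neighbors, and applies a function of its own Hessian $A_i'A_i$. The least squares solver of Wang, Zhou, Mou and Corless \cite{WZMC} is of this kind. It uses two vectors per agent and converges exponentially on every fixed connected undirected graph without a small step size. Its authors point out that the best parameters depend on global information about the equations, and they leave parameter design and directed, time-varying networks for future work. Behind these questions lies a more basic one. An agent knows its equations completely and could send sketches, compressed preconditioners or any other function of them. Can such messages, or global information about the data, make the network converge faster than a linear update does?

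The standard lower bounds do not answer this question. Those of Arjevani and Shamir \cite{AS}, Scaman et al.\ \cite{Scaman} and Kovalev et al.\ \cite{Kovalev} assume that every transmitted vector lies in a span generated by local operations. Arjevani and Shamir remove the assumption for a single round with a small multiple of $n^2$ bits, and pose the case of several rounds as an open problem. For one processor, Krylov methods are known to be essentially optimal among algorithms that see the matrix only through matrix-vector products \cite{Nem,BHSW,Chewi}. Those arguments rely on the matrix being hidden from the algorithm, whereas an agent here sees its own matrix. Lower bounds for unrestricted protocols are given in \cite{TL,VWW,AK,Ghadiri}. They concern the number of bits exchanged and do not determine the error after a given number of steps on a given network.

The main contribution of this paper is an exact answer in high dimension. For every fixed number of steps, every sequence of directed graphs and fixed bounds on the Hessians, protocols with $o(n^2)$-bit messages and $o(n)$ bits of global advice have no better worst-case error, as $n\to\infty$, than linear updates with data-independent coefficients. No constant factor is lost, and neither $n^2$ nor $n$ can be raised to a higher order. The result follows from a transfer theorem that applies to each instance separately, with any number of agents. Thus every span lower bound proved on a quadratic instance with free local computation becomes a lower bound for all such protocols in sufficiently high dimension.

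The proof draws on several earlier ideas. Its outline resembles pointer chasing \cite{NW} and query-to-communication lifting \cite{GPW}. Hiding a vector in a random subspace goes back to Raz \cite{Raz}, and our Lemma \ref{lem:sample} is a relative of the sampling theorem of Klartag and Regev \cite{KR}. We prove it by the repeated-challenge moment argument used for algorithms with advice \cite{CGLQ}. Step-by-step control of likelihood ratios in a planted model appears in \cite{SAR}. The new ingredients are a planting that works for an arbitrary tuple of matrices and an induction over the causal past of each agent.

Section 2 formulates the problem and Section 3 describes linear updates. The main theorems are stated in Section 4 and proved in Section 5. Section 6 treats the directed ring and Section 7 concludes. Two lemmas are proved in the Appendix.

\smallskip
\noindent\emph{Notation}: A prime denotes transposition, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the operator norm. Inequalities between symmetric operators are in the semidefinite order, and ${\bf 1}$ is a vector of ones. A random vector or matrix is \emph{standard Gaussian} if its entries are independent $N(0,1)$ variables. All maps are Borel measurable.

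\section{Problem Formulation}

There are $m\ge2$ agents. Agent $i$ knows $A_i\in\R^{n_i\times n}$ and $b_i\in\R^{n_i}$, and all agents seek the minimizer $x^*$ of $\frac12\sum_i|A_ix-b_i|^2$. With $H_i=A_i'A_i$ and $a_i=A_i'b_i$,
\begin{equation}\label{eq:sol}
x^*=H^{-1}\sum_{i=1}^m a_i,\qquad H=\sum_{i=1}^m H_i .
\end{equation}
Fix constants $0\le \ell_i\le L_i$ with $L_i>0$, and $0<\mu\le L:=\sum_iL_i$. Put $\kappa=L/\mu$. A least squares problem is \emph{admissible} if
\begin{equation}\label{eq:class}
\ell_iI\le H_i\le L_iI\quad(1\le i\le m),\qquad H\ge\mu I,\qquad \sum_{i=1}^m|a_i|^2\le1 .
\end{equation}
The choice $\ell_i=0$ allows an agent's own equations to be underdetermined. More generally, an \emph{instance} is a family of self-adjoint operators $H_i$ and vectors $a_i$ on a separable real Hilbert space that satisfies \eqref{eq:class}. Its solution is \eqref{eq:sol}.

Communication takes place in steps $t=0,\dots,T-1$, where $T\ge1$. In step $t$, agent $i$ hears the agents in a set $\mathcal N_i(t)$ that contains $i$. These sets are arbitrary, so the graphs may be directed and time-varying. We write $(j,s)\preceq(i,t)$ if $s\le t$ and there are agents $j=k_s,\dots,k_t=i$ with $k_r\in\mathcal N_{k_{r+1}}(r)$ for $s\le r<t$.

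A \emph{protocol with $B$-bit messages and $B_0$ bits of advice} works as follows. All agents know their indices, the graphs, the constants in \eqref{eq:class} and a shared random seed. They also receive a common string of $B_0$ bits, which is an arbitrary function of the seed and of all the data. In step $t$, agent $i$ broadcasts a string $M_i(t)$ of $B$ bits. This string is an arbitrary function of $(A_i,b_i)$, the seed, the advice and the strings that $i$ heard in earlier steps. After the last step the agent outputs a vector $x_i\in\R^n$, again as an arbitrary function of what it knows. Separate messages to different neighbors are covered by concatenating them. The advice could contain eigenvalues of $H$, optimal tuning parameters, or the inner products needed by the conjugate gradient method, each to finite precision.

The \textbf{problem} is to determine
\[
\mathsf E_n(T;B,B_0)=\inf_{\rm protocols}\ \sup_{\substack{\text{admissible problems}\\ \text{in $n$ unknowns}}}\ \max_i\ \EE|x_i-x^*| ,
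\]
where the expectation is over the seed.

\section{Linear Distributed Updates}

In a \emph{linear update}, agent $i$ stores a column $z_i(t)$ of $q$ vectors and computes
\begin{equation}\label{eq:lin}
z_i(0)=\Phi_i(H_i)a_i,\qquad z_i(t+1)=\sum_{j\in\mathcal N_i(t)}\Phi^t_{ij}(H_i)z_j(t).
\end{equation}
Here $\Phi_i$ and $\Phi_{ij}^t$ are $q\times1$ and $q\times q$ arrays of real polynomials. The integer $q$ and the polynomials depend neither on the data nor on the dimension. The estimate $x_i(t)$ is the first vector of $z_i(t)$. The update of \cite{WZMC}, started from zero, has this form with $q=3$ if $a_i$ is counted as a state. Its entries are rational functions, which are uniform limits of polynomials on $[\ell_i,L_i]$. Define
\[
\Elin(T)=\inf_{\text{linear updates}}\ \sup_{\rm instances}\ \max_i|x_i(T)-x^*| .
\]

For a given instance, let $V_i(0)$ be the smallest closed $H_i$-invariant subspace containing $a_i$. Let $V_i(t+1)$ be the smallest closed $H_i$-invariant subspace containing $V_j(t)$ for all $j\in\mathcal N_i(t)$. By induction, $V_i(t)$ is the closure of the set of vectors that agent $i$ can hold at time $t$ under linear updates. Moreover,
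\begin{equation}\label{eq:mono}
(j,s)\preceq(i,t)\quad\Longrightarrow\quad V_j(s)\subset V_i(t).
\end{equation}
A span lower bound with free local computation is a lower estimate of $\dist(x^*,V_i(T))$. The following lemma, proved in the Appendix, shows that these estimates describe $\Elin(T)$ completely.

\begin{lemma}\label{lem:dual}
(a) $\Elin(T)=\sup\max_i\dist(x^*,V_i(T))$, where the supremum is over all instances.

(b) Given an instance and $\eta>0$, there is an instance on a finite-dimensional subspace, with the same vectors $a_i$, whose solution is within $\eta$ of $x^*$ and whose spaces $V_i(T)$ are contained in the original ones.
\end{lemma}

\section{Main Result}

\begin{theorem}\label{thm:main}
Fix $m$, $T$, the sets $\mathcal N_i(t)$ and the constants in \eqref{eq:class}. Suppose that $B=B(n)$ and $B_0=B_0(n)$ satisfy
\[
B/n\to\infty,\qquad B/n^2\to0,\qquad B_0/n\to0 .
\]
Then
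\[
\lim_{n\to\infty}\mathsf E_n(T;B,B_0)=\Elin(T).
\]
\end{theorem}

Both upper thresholds have the right order. If $B_0/n\to\infty$, the advice can describe $x^*$ with vanishing error. If $B/n^2\to\infty$ and $(j,0)\preceq(i,T)$ for all $i,j$, the agents can forward approximations of every $H_j$ and $a_j$, with vanishing error in operator norm. In both cases $\mathsf E_n\to0$. For these approximations, recall that the unit ball of a $d$-dimensional normed space has an $\eta$-net of size at most $(3/\eta)^d$ for $\eta\le1$.

The lower bound in Theorem \ref{thm:main} comes from the following transfer theorem.

\begin{theorem}\label{thm:lift}
Let $(H_i,a_i)$ be an instance on $\R^N$ with solution $x^*$. Let $0<\sigma\le\frac12$ and
\[
\omega=\frac{\sigma^2}{2560\,m^2N},\qquad \delta=\omega^{3T+5},\qquad n\ge1/\delta .
\]
There is a distribution on admissible least squares problems in $n$ unknowns, whose solutions $\tilde x^*$ satisfy $|\tilde x^*|\le(1+6\sigma\kappa)|x^*|$, with the following property. For every choice of the sets $\mathcal N_i(t)$ and every protocol with $B\le\delta n^2$ and $B_0\le\delta n$, with probability at least $1-e^{-\delta n}$ all outputs satisfy
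\begin{equation}\label{eq:lift}
|x_i-\tilde x^*|\ \ge\ \dist(x^*,V_i(T))-14\sigma\kappa|x^*| .
\end{equation}
\end{theorem}

By Lemma \ref{lem:dual}(b), instances on $\ell^2$, such as those in \cite{Scaman,Kovalev}, can also be transferred with arbitrarily small loss. In the next corollary this gives an exact rate.

\begin{corollary}\label{cor:ring}
Consider the directed ring $\mathcal N_i(t)=\{i,i-1\}$, with indices modulo $m$. Let $\ell_i=\ell>0$, $L_i=\kappa\ell$ with $\kappa>1$, and $\mu=m\ell$. Let $\beta_*>0$ solve
\[
\frac{\sinh(m\beta_*)}{m\sinh\beta_*}=\frac{\kappa+1}{\kappa-1}.
\]
For $B$ and $B_0$ as in Theorem \ref{thm:main},
\[
\lim_{T\to\infty}\ \lim_{n\to\infty}\mathsf E_n(T;B,B_0)^{1/T}=e^{-\beta_*}.
\]
\end{corollary}

These results have two restrictions. First, $\delta$ is at least exponentially small in $T$, so the order of the limits matters. Second, the nearly optimal linear updates depend on the network, on $T$ and on the constants in \eqref{eq:class}. Their number $q$ of state vectors is independent of $n$, but unlike the number in \cite{WZMC} it may grow with the network.

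\section{Proof of Theorems \ref{thm:main} and \ref{thm:lift}}

We first deduce Theorem \ref{thm:main} from Theorem \ref{thm:lift}. Let $\eta>0$ and take a linear update with worst-case error at most $\Elin(T)+\eta$. Its state vectors are bounded uniformly over all instances, and a perturbation of the transmitted vectors changes its outputs by at most a fixed multiple of that perturbation. Rounding each transmitted vector to a sufficiently fine net of a ball therefore changes the outputs by at most $\eta$ and uses $O(n)$ bits per message. Hence $\limsup_n\mathsf E_n\le\Elin(T)$.

Conversely, Lemma \ref{lem:dual} provides a finite-dimensional instance and an agent $i$ with $\dist(x^*,V_i(T))\ge\Elin(T)-\eta$. Choose $\sigma$ so that $14\sigma\kappa|x^*|\le\eta$. For large $n$, Theorem \ref{thm:lift} applies and gives $\mathsf E_n\ge(1-e^{-\delta n})(\Elin(T)-2\eta)$. This proves Theorem \ref{thm:main}.

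The proof of Theorem \ref{thm:lift} embeds the given instance in $\R^n$ by a random map $J$, and surrounds each embedded eigenvector of $H_j$ with many random vectors having approximately the same eigenvalue. We show that agent $i$ cannot locate the image under $J$ of any direction orthogonal to $V_i(T)$. The argument needs the following lemma, whose proof is in the Appendix.

\begin{lemma}\label{lem:sample}
Let $1\le K\le N$, $p\le n$, $0<\epsilon\le1$ and $\epsilon p\ge200N$. Let $S\subset(\R^n)^K$ have standard Gaussian measure at most $e^{-\epsilon n}$. For matrices $G_1,\dots,G_K\in\R^{n\times p}$ define
\[
F_S(G)=\PP_\xi\big[(G_1\xi_1,\dots,G_K\xi_K)\in S\big]
\]
if $\|G_k\|\le2\sqrt n$ for all $k$, and $F_S(G)=0$ otherwise. Here $\xi_1,\dots,\xi_K$ are independent uniform unit vectors in $\R^p$. If the $G_k$ are independent and standard Gaussian, then
\[
\PP\big[F_S(G)>e^{-\epsilon p/160}\big]\le\exp\Big(-\frac{(\epsilon p)^2}{8000N}\Big).
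\]
\end{lemma}

\subsection*{The random problem}

Put $p=\lfloor\sigma^2n/(4mN)\rfloor$, so that $320m\omega n\le p\le n$. Let $Y_j=L_jI-H_j\ge0$ have eigenvalues $y_{j1},\dots,y_{jN}$. Take independent standard Gaussian matrices $g\in\R^{n\times N}$ and $Z_{jk}\in\R^{n\times(p-1)}$ for $j\le m$ and $k\le N$. With $\alpha=1/((1+2\sigma)\sqrt n)$ and $J=\alpha g$, define
\begin{equation}\label{eq:plant}
\tilde H_j=L_jI-JY_jJ'-\alpha^2\sum_{k=1}^Ny_{jk}Z_{jk}Z_{jk}',\qquad \tilde a_j=Ja_j .
\end{equation}
If $\tilde H_j>0$, agent $j$ receives $\tilde A_j=\tilde H_j^{1/2}$ and $\tilde b_j=\tilde A_j^{-1}\tilde a_j$. Otherwise it receives zero data.

The matrix $[\,g\ \,Z_{11}\ \cdots\ Z_{mN}]$ has at most $mNp\le\sigma^2n/4$ columns. Let $\mathcal O$ be the event that its singular values lie in $[(1-\sigma)\sqrt n,(1+\sigma)\sqrt n]$. The singular values of an $n\times d$ standard Gaussian matrix with $d\le n$ lie within $\sqrt d+s$ of $\sqrt n$ with probability at least $1-2e^{-s^2/2}$ \cite[Theorem II.13]{DS}. Thus $\PP[\mathcal O]\ge1-2e^{-\sigma^2n/8}\ge\frac12$. The distribution in Theorem \ref{thm:lift} is that of the data above conditioned on $\mathcal O$. Below, $\PP$ always denotes the unconditioned law.

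Let $\Gamma=\alpha[\,g\ \,Z_{11}\ \cdots\ Z_{mN}]$. On $\mathcal O$,
\begin{equation}\label{eq:iso}
\|\Gamma\|<1,\qquad\|\Gamma'\Gamma-I\|\le6\sigma .
\end{equation}
We have $\tilde H_j=L_jI-\Gamma\hat Y_j\Gamma'$, where $\hat Y_j$ is block diagonal, with $Y_j$ in the first block, $y_{jk}I$ in the block of $Z_{jk}$, and zero in the blocks of the other agents. Clearly $0\le\hat Y_j\le(L_j-\ell_j)I$. Since $0\le Y_j\le\sum_kY_k\le(L-\mu)I$, every block of $\sum_j\hat Y_j$ is at most $(L-\mu)I$. Hence on $\mathcal O$ each $\tilde H_j$ is positive definite and the problem is admissible.

Let $\iota$ be the inclusion of $\R^N$ as the first block. Then $J=\Gamma\iota$ and $\hat Y_j\iota=\iota Y_j$, so
\[
JH_j-\tilde H_jJ=\Gamma\hat Y_j(\Gamma'\Gamma-I)\iota .
\]
On $\mathcal O$ this has norm at most $6\sigma L_j$. With $\tilde H=\sum_j\tilde H_j$ we have $\tilde H(\tilde x^*-Jx^*)=(JH-\tilde HJ)x^*$, and therefore
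\begin{equation}\label{eq:close}
|\tilde x^*-Jx^*|\le6\sigma\kappa|x^*| .
\end{equation}
This gives the stated bound on $|\tilde x^*|$.

\subsection*{What an agent knows}

Fix the graphs and a protocol. Fix also the seed and a value of the advice string, so that the protocol is deterministic and receives no advice.

The spaces $V_j(0)\subset\dots\subset V_j(T)$ are invariant under $Y_j$. There is therefore an orthonormal basis $u_{j1},\dots,u_{jN}$ of $\R^N$ with $Y_ju_{jk}=y_{jk}u_{jk}$ such that each $V_j(t)$ is spanned by a subset of the basis. Take further independent Haar orthogonal $p\times p$ matrices $O_{jk}$, and put
\[
G_{jk}=[\,gu_{jk}\ \ Z_{jk}\,]\,O_{jk},\qquad G_j=(G_{j1},\dots,G_{jN}).
\]
Then $\tilde H_j=L_jI-\alpha^2\sum_ky_{jk}G_{jk}G_{jk}'$. So the data of agent $j$ are a function of $G_j$ and $ga_j$, and we regard these as its input. The event $\mathcal O$ implies each of the events
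\[
\mathcal O_j=\{\|G_{jk}\|\le2\sqrt n\text{ for all }k\}.
\]
By rotation invariance, $G_{jk}$ is standard Gaussian and independent of $O_{jk}$. If $\xi_{jk}$ is the first column of $O_{jk}'$, then
\begin{equation}\label{eq:xi}
gu_{jk}=G_{jk}\xi_{jk},\qquad \xi_{jk}\text{ is a uniform unit vector independent of }G_{jk}.
\end{equation}

Given $g$, the tuples $G_1,\dots,G_m$ are independent. Let $\nu_j^g$ be the conditional law of $G_j$. Let $\nu_j^{g,s}$ be the law obtained when each $gu_{jk}$ with $u_{jk}\notin V_j(s)$ is replaced by a fresh standard Gaussian vector. We set $V_j(-1)=\{0\}$. The law $\nu_j^{g,s}$ depends only on the restriction of $g$ to $V_j(s)$, and it is the average of $\nu_j^g$ over the restriction of $g$ to $V_j(s)^\perp$.

Suppose we are given $g$ and a list $h$ of proposed values of the messages. Let $R_j^s(h,g)$ be the set of values of $G_j$ for which agent $j$, on hearing the strings listed in $h$, sends the strings listed for it in steps $0,\dots,s$. This set depends on $g$ only through $ga_j$, and on $h$ only through the entries $M_k(r)$ with $(k,r)\preceq(j,s)$. We let $R_j^{-1}$ be the whole space and treat $M_j(T)$ as the empty string.

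Put $\epsilon_t=\omega^{T+1-t}$. For $0\le s<T$, define the event
\[
\mathcal B_{j,s}=\big\{\nu_j^g(R_j^s)>e^{\epsilon_sn}\,\nu_j^{g,s}(R_j^s)\big\},
\]
where $R_j^s$ is evaluated at the messages actually sent. On this event, the messages of agent $j$ have revealed too much about $g$ outside $V_j(s)$. Let $\mathcal E_t$ be the event that no $\mathcal B_{j,s}$ with $s<t$ occurs. The choices of $p$, $\delta$ and $n$ give
\begin{equation}\label{eq:par}
m\epsilon_{t-1}n\le\frac{\epsilon_tp}{320},\qquad \epsilon_0p\ge320m\omega^{T+2}n\ge200N,\qquad mTB\le\frac{(\epsilon_0p)^2}{16000N}.
\end{equation}
For the last inequality, the left side is at most $m\omega^{2T+5}n^2$ because $T\omega^T\le1$. The right side is at least this large because $\omega\le1/N$.

\subsection*{Comparison over the causal past}

Fix an agent $i$ and a time $t\le T$. Let $\tau_j$ be the largest $s$ with $(j,s)\preceq(i,t)$, or $-1$ if there is none. Thus $\tau_i=t$, and $\tau_j<t$ for $j\ne i$. Let $h$ be the list of messages $M_j(s)$ with $s\le\tau_j$. It takes at most $2^{mTB}$ values. Every message in $h$ is computed from its sender's input and earlier messages in $h$. By induction on time, the run produces a given list $h$ if and only if $G_j\in R_j^{\tau_j}(h,g)$ for all $j$. The conditional law of $(h,G_i)$ given $g$ is therefore
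\begin{equation}\label{eq:rect}
1_{R_i^t(h,g)}(G_i)\,\nu_i^g(dG_i)\prod_{j\ne i}\nu_j^g\big(R_j^{\tau_j}(h,g)\big).
\end{equation}

Let $\PP'$ be the law of a modified experiment, in which $g$ and $G_i$ are generated as before, but each $G_j$ with $j\neq i$ is drawn, independently given $g$, from $\nu_j^{g,\tau_j}$. Under $\PP'$, formula \eqref{eq:rect} holds with $\nu_j^{g,\tau_j}$ in place of $\nu_j^g$ for $j\neq i$. Whether $\mathcal B_{j,\tau_j}$ occurs is determined by $(h,g)$. On $\mathcal E_t$, each factor in the product in \eqref{eq:rect} is at most $e^{\epsilon_{t-1}n}$ times its counterpart. By \eqref{eq:par}, every event $\mathcal F$ determined by $(h,G_i,g)$ satisfies
\begin{equation}\label{eq:compare}
\PP[\mathcal F\cap\mathcal E_t]\le e^{\epsilon_tp/320}\,\PP'[\mathcal F].
\end{equation}

Write $V=V_i(t)$. Let $g_V$ be the restriction of $g$ to $V$, and put
\[
g_\perp=(gu_{ik})_{k:\,u_{ik}\notin V},\qquad G_\perp=(G_{ik})_{k:\,u_{ik}\notin V}.
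\]
By \eqref{eq:mono}, $V_j(\tau_j)\subset V$ for all $j$, and $a_j\in V$ whenever $\tau_j\ge0$. Under $\PP'$, the pair $(g_\perp,G_\perp)$ is thus independent of $g_V$ and all the remaining matrices $G_{jk}$ taken together. Using \eqref{eq:xi}, we obtain three facts about $\PP'$.
\begin{itemize}
\item[(i)] The list $h$ is a function of $(g_V,G_1,\dots,G_m)$. When $t=T$, so is the output $x_i$.
\item[(ii)] The tuple $G_\perp$ is standard Gaussian and independent of $g_V$.
\item[(iii)] Given $(g_V,G_1,\dots,G_m)$, the components of $g_\perp$ are $G_{ik}\xi_{ik}$, where the $\xi_{ik}$ are independent uniform unit vectors.
\end{itemize}

\subsection*{The events $\mathcal B_{i,t}$ are unlikely}

Let $t<T$. If $V=\R^N$, then $\mathcal B_{i,t}$ is empty, so suppose that $V\ne\R^N$. For fixed $h$ and $g_V$, neither $R=R_i^t(h,g)$ nor $\nu_i^{g,t}(R)$ depends on $g_\perp$, and the latter is the Gaussian average of $\nu_i^g(R)$ over $g_\perp$. By Markov's inequality, the set
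\[
S(h,g_V)=\big\{g_\perp:\ \nu_i^g(R)>e^{\epsilon_tn}\nu_i^{g,t}(R)\big\}
\]
has Gaussian measure at most $e^{-\epsilon_tn}$. The event $\mathcal B_{i,t}$ is exactly $\{g_\perp\in S(h,g_V)\}$. By (i) and (iii),
\[
\PP'[\mathcal B_{i,t}\cap\mathcal O_i]\le\EE'\big[F_{S(h,g_V)}(G_\perp)\big].
\]
The list $h$ depends on $G_\perp$, so we take a union bound. Condition on $g_V$, use (ii), and apply Lemma \ref{lem:sample} to each possible value of $h$. Together with \eqref{eq:par}, this gives
\[
\PP'[\mathcal B_{i,t}\cap\mathcal O_i]\le e^{-\epsilon_tp/160}+2^{mTB}\exp\Big(-\frac{(\epsilon_tp)^2}{8000N}\Big)\le2e^{-\epsilon_tp/160}.
\]
By \eqref{eq:compare}, $\PP[\mathcal B_{i,t}\cap\mathcal O\cap\mathcal E_t]\le2e^{-\epsilon_0p/320}$. Considering the first time at which one of the events $\mathcal B_{i,t}$ occurs, we conclude that
\begin{equation}\label{eq:bad}
\PP[\mathcal O\setminus\mathcal E_T]\le2mT\,e^{-\epsilon_0p/320}.
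\end{equation}

\subsection*{The outputs}

Now let $t=T$. Let $\mathcal F_i$ be the event that $|\langle gu_{ik},x_i\rangle|>\sigma\sqrt{n/N}\,|x_i|$ for some $k$ with $u_{ik}\notin V_i(T)$. A uniform unit vector $\xi\in\R^p$ satisfies $\PP[|\langle\xi,v\rangle|>s|v|]\le2e^{-ps^2/2}$ for each fixed $v$. On $\mathcal O_i$ we have $|G_{ik}'x_i|\le2\sqrt n|x_i|$, so (i) and (iii) give
\[
\PP'[\mathcal F_i\cap\mathcal O_i]\le2Ne^{-\sigma^2p/(8N)}\le2Ne^{-\epsilon_Tp/8}.
\]
Combining this with \eqref{eq:compare} and \eqref{eq:bad}, we obtain
\[
\PP\Big[\mathcal O\cap\bigcup_i\mathcal F_i\Big]\le2m(T+N)\,e^{-\epsilon_0p/320}.
\]

This bound holds for each fixed seed and advice string. Sum it over the at most $e^{\delta n}$ advice strings, average over the seed, and condition on $\mathcal O$. Since $\epsilon_0p/320\ge2\omega^{T+2}n$, the probability that some $\mathcal F_i$ occurs in the actual protocol is at most
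\[
4m(T+N)\exp\big(\delta n-2\omega^{T+2}n\big)\le e^{-\delta n}.
\]
The last step uses $\omega^{T+2}n\ge2\delta n$ and $\omega^{T+2}n\ge\omega^{-2T-3}\ge4m(T+N)$.

Suppose that $\mathcal O$ occurs and $\mathcal F_i$ does not. Then $|\langle Ju,x_i\rangle|\le\sigma|x_i|$ for every unit vector $u\perp V_i(T)$. Put $d=\dist(x^*,V_i(T))$ and $\Delta=|x_i-Jx^*|$. We claim that $\Delta\ge d-8\sigma|x^*|$, and may assume that $\Delta<d\le|x^*|$. Choose a unit vector $u\perp V_i(T)$ with $\langle u,x^*\rangle=d$. By \eqref{eq:iso},
\[
\Delta\ge\langle Ju,Jx^*-x_i\rangle\ge d-6\sigma|x^*|-\sigma(\Delta+|x^*|)\ge d-8\sigma|x^*| .
\]
Together with \eqref{eq:close} and $\kappa\ge1$, this proves \eqref{eq:lift}. \qed

\section{Example}

We illustrate Theorem \ref{thm:main} by proving Corollary \ref{cor:ring}. By that theorem and Lemma \ref{lem:dual}(a), it suffices to estimate $\dist(x^*,V_i(T))$. The lower estimate extends the two-agent chain of \cite{AS} to $m$ interleaved chains. The upper estimate uses analytic interpolation, as is done for a single processor in \cite{Wu}. Put
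\[
\theta(\beta)=\frac{\sinh(m\beta)}{m\sinh\beta}=\frac1m\sum_{d=0}^{m-1}e^{\beta(m-1-2d)},\qquad \theta_*=\theta(\beta_*),\qquad c=\frac{(\kappa+1)\ell}{2}.
\]
The function $\theta$ increases from $1$ to $\infty$ on $(0,\infty)$. The conditions on the Hessians say that $H_i=c(I-X_i/\theta_*)$ with $X_i$ self-adjoint and $\|X_i\|\le1$.

\smallskip
\noindent\emph{Lower estimate.} Let $\rho=e^{-\beta_*}$. Take an orthonormal basis $f_{k,s}$, indexed by $k\in\mathbb Z_m$ and $s\ge0$, and let $d(k,i)\in\{0,\dots,m-1\}$ be the residue of $i-k$. For agent $i$, call $s+d(k,i)$ the \emph{level} of $f_{k,s}$. Each level from $m-1$ onward contains one basis vector for each value of $d$. On each such level, let $X_i$ exchange the vectors with values $d$ and $m-1-d$. Let $X_i$ vanish on lower levels. Define
\[
x^*=\sum_{k,s}\rho^sf_{k,s},\qquad v_i=\sum_{k,s}\rho^{s+2d(k,i)-m+1}f_{k,s},\qquad a_i=\frac c{\theta_*}(v_i-X_ix^*).
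\]
Since $\sum_iv_i=m\theta_*x^*$, we have $\sum_i(H_ix^*-a_i)=0$, so $x^*$ is the solution. A common rescaling of the $a_i$, independent of $T$, ensures \eqref{eq:class}.

The vectors $v_i$ and $X_ix^*$ agree on all levels from $m-1$ onward. Also $d(k,i)\le d(k,i-1)+1$. By induction, $V_i(t)$ lies in the span of the levels up to $t+m-2$. Hence
\[
\dist(x^*,V_i(T))\ge\rho^{T+m-1}|x^*| .
\]

\noindent\emph{Upper estimate.} Let $0<\beta<\beta_*$ and now put $\rho=e^{-\beta}$. The Blaschke product
\[
\varphi(z)=\prod_{\zeta^m=1,\ \zeta\ne1}\frac{z-\rho\zeta}{1-\rho\bar\zeta z}
\]
has real Taylor coefficients and satisfies $\varphi(\rho)=m\rho^{m-1}(1-\rho^2)/(1-\rho^{2m})=1/\theta(\beta)$. Let $C$ be the cyclic shift $(Cy)_i=y_{i-1}$, and put
\[
P(w)=\theta(\beta)\,\varphi(\rho wC)=\sum_{k\ge0}p_kw^kC^k .
\]
Since $C$ is unitary and its eigenvalues are the $m$th roots of unity, $P(1)={\bf 11}'/m$ and $\|P(w)\|\le\theta(\beta)<\theta_*$ for $|w|\le1/\rho$.

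For any instance, let $\bar X$ be block diagonal with blocks $X_i$, and let $\bm a$ be the column of the $a_i$. The equation
\[
y(w)=P(w)\big(\bar Xy(w)/\theta_*+\bm a/c\big)
\]
has a unique solution, which is analytic on $|w|\le1/\rho$ and bounded there uniformly over instances. At $w=1$ it gives $y(1)={\bf 1}\otimes x^*$. Its Taylor coefficients $y_i(t)$ satisfy
\[
\Big(I-\frac{p_0}{\theta_*}X_i\Big)y_i(t)=\frac{p_t}{c}a_{i-t}+\sum_{k=1}^t\frac{p_k}{\theta_*}X_{i-k}\,y_{i-k}(t-k).
\]
As $|p_0|<\theta_*$, induction shows that $y_i(t)\in V_i(t)$. Cauchy's estimate gives $|y_i(t)|=O(\rho^t)$. Thus $\sum_{t\le T}y_i(t)\in V_i(T)$ is within $O(\rho^T)$ of $x^*$, uniformly over instances. Letting $\beta\uparrow\beta_*$ completes the proof. \qed

\smallskip
For $m=2$, the factor $e^{-\beta_*}$ is the Chebyshev factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. For $m=3$ and $\kappa=11/3$ it is exactly $1/2$ per step, whereas one Chebyshev iteration per trip around the ring gives about $0.68$. For fixed $m$ and $\kappa\to\infty$, one has $\beta_*\sim\sqrt{12/((m^2-1)\kappa)}$.

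\section{Conclusion}

We have shown that, for a fixed number of steps, fixed Hessian bounds and a growing number of unknowns, linear updates attain the best worst-case error among all protocols with subquadratic messages and sublinear advice. This holds on every directed or time-varying network. In this regime, finding the best distributed least squares solver reduces to choosing data-independent coefficients in \eqref{eq:lin}. We have not determined whether the same exact equality holds when the dimension is only polynomial in the number of steps. Nor have we determined how many state vectors a nearly optimal update needs.

\section*{Appendix}

\subsection*{Proof of Lemma \ref{lem:dual}}

\emph{Proof of (a).} A \emph{word} is a formal expression $H_{j_k}\cdots H_{j_1}a_{j_0}$ with $k\ge0$. Let $\mathcal P_i$ be the set of finite linear combinations of words that occur as $x_i(T)$ under linear updates. Updates can be run side by side and combined in the last step. Hence $\mathcal P_i$ is a linear space, and any choice of one element from each $\mathcal P_i$ is realized by a single update. It therefore suffices to prove, for each $i$, that
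\begin{equation}\label{eq:minimax}
\inf_{\phi\in\mathcal P_i}\ \sup_{\rm instances}|x^*-\phi|^2=\sup_{\rm instances}\ \inf_{\phi\in\mathcal P_i}|x^*-\phi|^2 .
\end{equation}

Associate with each instance the array of inner products of all pairs of words, and let $\mathcal K$ be the set of these arrays. It is convex: the direct sum of two instances, with their vectors $a_j$ scaled by $\sqrt\lambda$ and $\sqrt{1-\lambda}$, realizes the corresponding convex combination.

The set $\mathcal K$ is also compact in the product topology. Each entry is bounded, so only closedness needs proof. A limit array defines a positive semidefinite form on the span of the words. Left multiplication by $H_j$ is symmetric for this form, and all inequalities in \eqref{eq:class} pass to the limit. By the Cauchy--Schwarz inequality for the form $\langle H_j\cdot,\cdot\rangle$, we have $|H_jv|\le L_j|v|$. Taking the quotient by the null space and completing it gives an instance with the limit array.

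The series $x^*=L^{-1}\sum_{k\ge0}(I-H/L)^k\sum_ja_j$ converges uniformly over instances. Consequently $|x^*-\phi|^2$ is a continuous affine function on $\mathcal K$, and it is convex in $\phi$. Fan's minimax theorem \cite{Fan} permits exchanging the infimum and supremum for a function that is convex in a variable ranging over a convex set, and is concave and upper semicontinuous in a variable ranging over a compact convex set. This proves \eqref{eq:minimax}.

\smallskip
\noindent\emph{Proof of (b).} Put $Y_j=L_jI-H_j$. Choose an orthonormal basis adapted to the chain $V_j(0)\subset\dots\subset V_j(T)$, and let $Q_j^{(k)}$ project onto its first $k$ vectors. Define
\[
H_j^{(k)}=L_jI-Y_j^{1/2}Q_j^{(k)}Y_j^{1/2}.
\]
Then $H_j\le H_j^{(k)}\le L_jI$, so \eqref{eq:class} continues to hold. The operator $H_j^{(k)}$ leaves every $V_j(t)$ with $t\le T$ invariant. By induction, the spaces of the new instance are contained in the original ones. As $k\to\infty$, $H_j^{(k)}\to H_j$ strongly. With $H^{(k)}=\sum_jH_j^{(k)}$, the new solution satisfies
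\[
|x^{(k)}-x^*|\le\mu^{-1}|(H-H^{(k)})x^*|\to0 .
\]
Finally, the vectors $a_j$ and the ranges of the operators $L_jI-H_j^{(k)}$ span a finite-dimensional subspace that is invariant under every $H_j^{(k)}$. Restricting the instance to it changes neither the solution nor the spaces $V_i(t)$. \qed

\subsection*{Proof of Lemma \ref{lem:sample}}

Let $r=\lfloor\epsilon p/(40N)\rfloor$, so that $r\ge\epsilon p/(50N)$. Take independent copies $\xi^1,\dots,\xi^r$ of $(\xi_1,\dots,\xi_K)$, independent of $G$. Let $U_k^l$ be the span of $\xi_k^1,\dots,\xi_k^{l-1}$. Let $\mathcal A_l$ be the event that $(G_k\xi_k^l)_k\in S$ and that, for every $k$, the restriction of $G_k$ to $U_k^l$ has norm at most $2\sqrt n$. Then
\[
\EE F_S(G)^r\le\PP[\mathcal A_1\cap\dots\cap\mathcal A_r].
\]
We bound the probability of $\mathcal A_l$ conditional on all $\xi_k^{l'}$ and $G_k\xi_k^{l'}$ with $l'<l$. These variables determine the earlier events and the restrictions of $G_k$ to $U_k^l$. We may assume that the restrictions satisfy the norm bound.

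Let $s_k$ be the squared length of the projection of $\xi_k^l$ onto $U_k^l$. If $z\in\R^p$ is an independent standard Gaussian vector, then $|z|^2s_k$ is chi-squared with $\dim U_k^l<r$ degrees of freedom. Jensen's inequality gives $\EE e^{ps_k/4}\le\EE e^{|z|^2s_k/4}\le2^{r/2}$. The $s_k$ are conditionally independent, so
\begin{equation}\label{eq:tail}
\PP\Big[\sum_ks_k>\frac\epsilon{10}\Big]\le2^{Nr/2}e^{-\epsilon p/40}\le e^{-\epsilon p/62}.
\end{equation}

Now condition also on $\xi^l$, and suppose that $\sum_ks_k\le\epsilon/10$. The restriction of $G_k$ to the orthogonal complement of $U_k^l$ is still standard Gaussian. Thus the vectors $G_k\xi_k^l$ are independent, with laws $N(v_k,(1-s_k)I)$ and $|v_k|^2\le4ns_k$. The density of this law with respect to $N(0,I)$ has second moment
\[
(1-s_k^2)^{-n/2}\exp\Big(\frac{|v_k|^2}{1+s_k}\Big)\le e^{5ns_k}.
\]
By the Cauchy--Schwarz inequality, the conditional probability that $(G_k\xi_k^l)_k\in S$ is at most $(e^{-\epsilon n}e^{\epsilon n/2})^{1/2}=e^{-\epsilon n/4}$.

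Together with \eqref{eq:tail}, this bounds the conditional probability of $\mathcal A_l$ by $2e^{-\epsilon p/62}\le e^{-\epsilon p/80}$, where we used $p\le n$ and $\epsilon p\ge200$. Hence $\EE F_S(G)^r\le e^{-r\epsilon p/80}$. Markov's inequality now gives
\[
\PP\big[F_S(G)>e^{-\epsilon p/160}\big]\le e^{-r\epsilon p/160}\le\exp\Big(-\frac{(\epsilon p)^2}{8000N}\Big).
\]
\qed

\end{document}
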